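\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Stable constructions in the Br\o ndsted--Rockafellar theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the separable Banach spaces in which the point given by the Br\o ndsted--Rockafellar theorem can be chosen uniformly continuously in the data. The criterion is James's test for superreflexivity, with paths replaced by finite graphs of minimum degree three. The existence of proximal points is neither sufficient nor necessary. Outside superreflexive spaces no choice has H\"older exponent above $1/3$, and in one nonreflexive space a resolvent formula reaches this exponent up to a logarithm.
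\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction, main results and earlier work}

\subsection{Motivation, the classical theorem and overview of results}
The data of a variational problem are seldom known exactly. A rule that turns approximate minimizers into almost critical points is therefore useful only if the accuracy of its input controls the accuracy of its output. The classical existence theorem offers no such control.

\begin{theorem*}[Br\o ndsted--Rockafellar \cite{BR}]
Let $\Phi$ be a proper convex lower semicontinuous functional on a real Banach space, let $\varepsilon,\lambda>0$, and suppose that $\Phi(u)\le\inf\Phi+\varepsilon$. Then some $\hat u$ and $\xi\in\partial\Phi(\hat u)$ satisfy
\[
(a)\ \ \|u-\hat u\|\le\lambda\qquad (b)\ \ \Phi(\hat u)\le\Phi(u)\qquad (c)\ \ \|\xi\|\le\varepsilon/\lambda .
\]
\end{theorem*}

\noindent
In Hilbert spaces, Carlier \cite{Ca} obtained $\hat u$ from the resolvent of $\partial\Phi$, which depends H\"older continuously on $\Phi$ and $u$. Dom\'inguez Corella and Villegas-Acu\~na \cite{DV} showed that a proximal point serves in any normed or geodesic space, provided that one exists. Bridges \cite{Br} treats Ekeland's principle within constructive mathematics. These results leave a basic question open: \emph{in which Banach spaces is there a stable rule for $\hat u$, proximal or not?}
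\smallbreak\noindent
The question turns out to be equivalent to that of selecting a point from each closed convex subset of the unit ball, uniformly continuously for the Hausdorff distance. In uniformly convex spaces the point of least norm is such a selection; see, e.g., \cite{BaR}. By Enflo's theorem \cite{En}, this covers all superreflexive spaces. On the family of all bounded closed convex sets, no infinite-dimensional space has a uniformly continuous selection; see \cite{PY} and the survey \cite{So}. For subsets of the ball, we know of no earlier characterization and of no earlier nonreflexive example.
\smallbreak\noindent
We prove three results.
\begin{itemize}
\item[(1)] \textbf{A complete characterization.} A separable space has a stable rule exactly when its ball excludes certain finite graphs (Theorem~\ref{main}). Any stable rule forces the existence of a bounded uniformly monotone map on the ball. These two statements parallel the theorems of James and Enflo on superreflexivity.
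\item[(2)] \textbf{A universal barrier.} In a space that is not superreflexive, every rule has modulus of continuity at least a constant times $t^{1/3}$ (Theorem~\ref{barrier}).
\item[(3)] \textbf{A resolvent without reflexivity.} In a nonreflexive space of Pisier and Xu, a small perturbation of the duality mapping restores Carlier's formula for every functional, with modulus $O(t^{1/3}\log^{2/3}(1/t))$ (Theorem~\ref{example}).
\end{itemize}
The first two are proved in Section~\ref{proofs} and the third in Section~\ref{nonrefl}.

\subsection{The characterization and some remarks}
Throughout, $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $J=\partial(\frac12\|\cdot\|^2)$ is the duality mapping. We write $d_H$ for the Hausdorff distance. For functionals, $d_H(\Phi,\Psi)$ is the Hausdorff distance between their epigraphs in $X\times\R$, with the maximum norm. It is at most $\delta$ if $|\Phi-\Psi|\le\delta$, or if $\Psi$ is a translate of $\Phi$ by a vector of norm at most $\delta$.

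\subsubsection{Stable constructions}
Replacing $\Phi$ by $\varepsilon^{-1}\Phi(u+\lambda\,\cdot)$, we may take $u=0$ and $\varepsilon=\lambda=1$. Let $\mathcal F$ be the set of proper convex lower semicontinuous $\Phi:X\to\R\cup\{+\infty\}$ with $\Phi(0)\le\inf\Phi+1$. A \emph{construction with constant} $\kappa\ge1$ is a map $R:\mathcal F\to X$ such that $\hat u=R(\Phi)$ always satisfies
\[
(a)\ \ \|\hat u\|\le1\qquad (b)\ \ \Phi(\hat u)\le\Phi(0)\qquad (c)\ \ \Phi(\hat u)\le\Phi(v)+\kappa\|v-\hat u\|\quad\forall v\in X .
\]
Item $(c)$ says that $\partial\Phi(\hat u)$ meets $\kappa B^*$. The \emph{modulus} of $R$ is
\[
\omega_R(t):=\sup\{\|R(\Phi)-R(\Psi)\|:\ d_H(\Phi,\Psi)\le t\},
\]
and $R$ is \emph{stable} if $\omega_R(t)\to0$ as $t\to0$. A \emph{selector} assigns to each nonempty closed convex $K\subseteq B$ a point $s(K)\in K$. Its modulus $\omega_s$ is defined in the same way.

\subsubsection{Separated graphs}
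For an edge $vv'$ of a graph, let $H_L(v,v')$ be the set of vertices that can be reached from $v$ in at most $L$ steps without using that edge. An \emph{$(L,\gamma)$-separated graph in $B$} is a nonempty finite simple graph with all degrees at least three, together with points $z_v\in B$, such that for every edge $vv'$
\begin{equation}\label{sep}
\dist\big(\conv\{z_w:w\in H_L(v,v')\},\ \conv\{z_w:w\in H_L(v',v)\}\big)\ge\gamma .
\end{equation}
A pair $(Z_0,Z_1)$ of random points is \emph{exchangeable} if it has the same law as $(Z_1,Z_0)$.

\begin{theorem}\label{main}
For a separable Banach space $X$, the following are equivalent.
\begin{itemize}
\item[$(i)$] $X$ has a stable construction.
\item[$(ii)$] $X$ has a uniformly continuous selector.
\item[$(iii)$] For every $\gamma>0$ there is $L\in\mathbb N$ such that $B$ contains no $(L,\gamma)$-separated graph.
\item[$(iv)$] For every $\varepsilon>0$ there is $\beta>0$ such that every exchangeable pair with finitely many values in $B$ satisfies
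\[
\E\big\|\E[Z_1\,|\,Z_0]-Z_0\big\|\le\beta\quad\implies\quad \E\|Z_1-Z_0\|<\varepsilon .
\]
\item[$(v)$] There is a map $T:B\to B^*$ that is uniformly monotone, that is,
\[
\inf\{\langle Tx-Ty,x-y\rangle:\ x,y\in B,\ \|x-y\|\ge\varepsilon\}>0\quad\forall\varepsilon>0 .
\]
\end{itemize}
When they hold, there is a stable construction with any prescribed constant $\kappa>1$.
\end{theorem}

\begin{remark}\label{james}
James \cite{Ja} proved that $X$ fails to be superreflexive if and only if, for some $\gamma>0$ and every $n$, there are $z_1,\dots,z_n\in B$ with
\[
\dist(\conv\{z_1,\dots,z_k\},\conv\{z_{k+1},\dots,z_n\})\ge\gamma\quad\forall k<n.
\]
This is \eqref{sep} for paths. Theorem~\ref{example} shows that requiring degree three changes the class of spaces.
\end{remark}

\begin{remark}
Separability is used only in $(v)\Rightarrow(i)$. In an arbitrary Banach space, the proof shows that $(iii)$, $(iv)$ and $(v)$ are each equivalent to the existence of a uniformly continuous selection on the compact convex subsets of $B$.
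\end{remark}

\begin{remark}
The use of reversible Markov chains as objects dual to Lipschitz maps goes back to Ball \cite{Ball}, and $(iv)$ is a relative of his Markov cotype. Nontrivial Markov type was recently shown to imply superreflexivity \cite{OA}. Condition $(iv)$ does not even imply reflexivity.
\end{remark}

\subsection{The exponent one third}
In a Hilbert space the proximal point has modulus at most $2t^{1/2}$; see \eqref{stab} with $\eta=0$. Without superreflexivity, every construction does worse.

\begin{theorem}\label{barrier}
Suppose that $X$ is not superreflexive. Then every selector $s$ and every construction $R$ with constant $\kappa$ satisfy
\[
\omega_s(t)\ge\frac{t^{1/3}}{150}\qquad\text{and}\qquad\omega_R(t)\ge\frac{t^{1/3}}{300\,\kappa}\qquad\forall t\in(0,1/2].
\]
\end{theorem}

\noindent The exponent cannot be improved.

\begin{theorem}\label{example}
There are a separable nonreflexive Banach space $X$ and a monotone operator $S:X\rightrightarrows X^*$, with $\|\zeta\|\le\|x\|^2$ for $\zeta\in S(x)$, with the following property. For every $\eta\in(0,1]$ and $\Phi\in\mathcal F$, the inclusion
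\begin{equation}\label{res}
0\in\partial\Phi(\hat u)+J(\hat u)+\eta S(\hat u)
\end{equation}
has exactly one solution. The map $R:\Phi\mapsto\hat u$ is a construction with constant $1+\eta$, and
\[
\omega_R(t)\le C_\eta\,t^{1/3}\log^{2/3}(1/t)\qquad\forall t\in(0,1/2].
\]
\end{theorem}

\begin{remark}
Thus an $\alpha$-H\"older construction forces superreflexivity if $\alpha>1/3$, while a single nonreflexive space allows every $\alpha<1/3$. We do not settle the case $\alpha=1/3$.
\end{remark}

\subsection{Some examples}

\subsubsection{Proximal points without stability}
Take a cubic graph with no cycle of length at most $2L+1$, and send its vertices to distinct unit basis vectors of $\ell^1$. The result is $(L,2)$-separated. Hence a space containing the spaces $\ell^1_n$ uniformly has no stable construction. This applies to $L^1[0,1]$, $c_0$ and $C[0,1]$. It also applies to the $\ell^2$-sum of the spaces $\ell^1_n$, which is reflexive, so that every $\Phi\in\mathcal F$ has a proximal point.

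\subsubsection{Banach lattices}
A Banach lattice that does not contain the spaces $\ell^1_n$ uniformly is superreflexive \cite[Section 1.f]{LT}. By the previous example and Remark~\ref{james}, a separable Banach lattice has a stable construction if and only if it is superreflexive.

\subsubsection{Stability without proximal points}
In the space of Theorem~\ref{example}, James's theorem gives a functional $\xi$ of norm $1/2$ that does not attain its norm. Then $\Phi=\max\{\xi,-1\}$ lies in $\mathcal F$, and $\Phi+\frac12\|\cdot\|^2$ does not attain its infimum $-1/8$. So \eqref{res} has no solution for $\eta=0$, and has one for every $\eta\in(0,1]$.

\section{Proofs of Theorems \ref{main} and \ref{barrier}}\label{proofs}

\subsection{Two observations}
Let $R$ be a construction with constant $\kappa$. For a nonempty closed convex $K\subseteq B$, the functional $\Phi_K(v):=\dist(2\kappa v,K)$ lies in $\mathcal F$. Put $s(K):=2\kappa R(\Phi_K)$. Item $(c)$, with $v$ ranging over $K/(2\kappa)$, gives $\dist(s(K),K)\le\frac12\dist(s(K),K)$. Thus $s$ is a selector. Since $|\Phi_K-\Phi_{K'}|\le d_H(K,K')$,
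\begin{equation}\label{sel}
\omega_s\le2\kappa\,\omega_R .
\end{equation}
This proves $(i)\Rightarrow(ii)$ in Theorem~\ref{main}.
\smallbreak\noindent
Next, let $z_v$ be points of the unit ball of a normed space, indexed by the vertices of a locally finite graph with path distance $d$. For $\ell\in\mathbb N$, consider the polytopes
\begin{equation}\label{Kv}
K_v:=\frac1\ell\sum_{l=0}^{\ell-1}C_l(v),\qquad C_l(v):=\conv\{z_w:\ d(v,w)\le l\}.
\end{equation}
If $v$ and $v'$ are adjacent, then $C_l(v)\subseteq C_{l+1}(v')$. Replacing the last summand of a point of $K_v$ by $z_{v'}$ therefore gives a point of $K_{v'}$. Hence
\begin{equation}\label{slow}
d_H(K_v,K_{v'})\le2/\ell .
\end{equation}

\subsection{Proof of Theorem \ref{main}: $(ii)\Rightarrow(iii)$}
Let $r,\ell\in\mathbb N$ and $L=\ell+r+1$, and suppose that $B$ contains an $(L,\gamma)$-separated graph. The two vertex sets in \eqref{sep} are disjoint, so there is no cycle of length at most $2L+1$. Thus two vertices are joined by at most one nonbacktracking path of length at most $L$. Write $s(K_v)=\sum_wc_v(w)z_w$, where $c_v$ is a probability on $\{w:d(v,w)\le\ell\}$.
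\smallbreak\noindent
Choose an oriented edge $(v_0,v_1)$ uniformly, and extend it by uniform nonbacktracking steps to $v_0,\dots,v_{2r+1}$. The probability of a path is proportional to $\prod_{i=1}^{2r}(\deg v_i-1)^{-1}$, so its law is invariant under reversal.
\smallbreak\noindent
Fix $v_0$ and $w$ with $d(v_0,w)\le\ell$. If the shortest path from $v_0$ to $w$ avoids the edge $v_rv_{r+1}$, then $w\in H_L(v_r,v_{r+1})$. Otherwise that path begins with $v_0,\dots,v_{r+1}$, which has conditional probability at most $2^{-r-1}$. Since $B$ has diameter at most $2$,
\[
\E\dist\big(s(K_{v_0}),\conv\{z_w:w\in H_L(v_r,v_{r+1})\}\big)\le2^{-r}.
\]
The same holds for the reversed path. By \eqref{sep} and \eqref{slow},
\[
\gamma\le2^{1-r}+\omega_s\big((4r+2)/\ell\big).
\]
This is false if first $r$ and then $\ell$ are large enough. \hfill$\square$

\subsection{Proof of Theorem \ref{main}: $(iii)\Rightarrow(iv)$}
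Suppose that $(iv)$ fails for some $\varepsilon\in(0,1]$. Given $L$, we build an $(L,\varepsilon/4)$-separated graph. Its edges will be long pieces of a trajectory of a Markov chain.
\smallbreak\noindent
Put $D=64/\varepsilon$. Choose $\delta>0$, an integer $k\ge2/\delta$ and $\beta>0$ so that, with $n_0=(2L+1)^k$,
\[
\frac{64\,\delta}{\varepsilon^2}\sum_{l=1}^LD^{l+1}\le1,\qquad 8n_0\beta\le\min\{\delta,\varepsilon\}.
\]
Take a pair violating $(iv)$ for this $\beta$. Extend it to a stationary reversible chain $(Z_n)_{n\in\mathbb Z}$ on a finite subset of $B$, with transition matrix $P$ and positive stationary law $\pi$.
\smallbreak\noindent
\emph{Step 1: choice of a time scale.}
Choose $\Lambda_{xy}=-\Lambda_{yx}\in B^*$ with $\Lambda_{xy}(y-x)=\|y-x\|$. Put $\Lambda=\Lambda_{Z_0Z_1}$, $M_n=\Lambda(Z_n)$ and $a_n=\E M_n^2\in[0,1]$. For $1\le n\le n'\le n_0$, the Markov property and stationarity give
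\[
\E\big|\E[M_{n'}-M_n\,|\,Z_0,\dots,Z_n]\big|\le n_0\beta,
\qquad\text{so}\qquad
0\le\E(M_{n'}-M_n)^2\le a_{n'}-a_n+2n_0\beta .
\]
Some $\tau=(2L+1)^i$ with $0\le i<k$ satisfies $a_{(2L+1)\tau}-a_\tau\le1/k$. Using the last inequality twice,
\begin{equation}\label{frozen}
\E(M_n-M_\tau)^2\le1/k+4n_0\beta\le\delta\qquad\text{for }\tau\le n\le(2L+1)\tau .
\end{equation}
The reversal $n\mapsto1-n$ preserves the law of the chain and changes the sign of $\Lambda$. Thus
\[
\E\Lambda(Z_\tau-Z_{1-\tau})=2\E M_\tau\ge2\E M_1-2n_0\beta=\E\|Z_1-Z_0\|-2n_0\beta\ge3\varepsilon/4 .
\]
The random variable on the left is at most $2$, so
\begin{equation}\label{gap}
\mathbb P\big(\Lambda(Z_\tau-Z_{1-\tau})\ge\varepsilon/2\big)\ge\varepsilon/8 .
\end{equation}
\smallbreak\noindent
\emph{Step 2: a random graph.}
The kernel $q(x,y)=P^{2\tau-1}(x,y)/\pi(y)$ is symmetric. Let $N\ge D\max q$, and sample $z_1,\dots,z_N$ independently from $\pi$. Given these, join each pair $i<j$ independently with probability $Dq(z_i,z_j)/N$. Attach to each edge an independent copy of $(Z_{1-\tau},\dots,Z_\tau)$, conditioned to run from $z_i$ to $z_j$, and read it backwards from $j$ to $i$. Let $\Lambda^{ij}=-\Lambda^{ji}$ be the functional $\Lambda$ of its middle step.
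\smallbreak\noindent
Distinct vertices $i_0,\dots,i_l$ form a path with probability $(D/N)^l$. Conditionally on this event, the attached pieces concatenate to a stationary trajectory of the chain.
\smallbreak\noindent
\emph{Step 3: deletion of edges.} We argue as in Erd\H os's deletion method. Call an edge $ij$ \emph{good} if
\begin{itemize}
\item[(1)] $\Lambda^{ij}(z_j-z_i)\ge\varepsilon/2$;
\item[(2)] $|\Lambda^{ij}(z_w-z_j)|\le\varepsilon/8$ for every simple path $i,j,\dots,w$ of length at most $L+1$, and likewise with $i$ and $j$ exchanged;
\item[(3)] it lies on no cycle of length at most $L+1$.
\end{itemize}
By \eqref{gap}, the expected number of edges satisfying (1) is at least $(N-1)D\varepsilon/16=4(N-1)$. The endpoint of a path of length $l+1$ in (2) corresponds to the time $\tau+l(2\tau-1)\le(2L+1)\tau$. By \eqref{frozen} and Chebyshev's inequality, the expected number of edges violating (2) is at most $N\sum_{l=1}^LD^{l+1}\cdot64\delta/\varepsilon^2\le N$. The expected number violating (3) is bounded independently of $N$, because $q$ is bounded.
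\smallbreak\noindent
For large $N$, some realization therefore has more than $2N$ good edges. Keep only these, and repeatedly delete vertices of degree at most two. At most $2N$ edges are lost, so a nonempty graph with all degrees at least three remains. For each of its edges, (2) and (3) give
\[
\Lambda^{ij}(z_w)\ge\Lambda^{ij}(z_j)-\varepsilon/8\ \text{ on }H_L(j,i),\qquad
\Lambda^{ij}(z_w)\le\Lambda^{ij}(z_i)+\varepsilon/8\ \text{ on }H_L(i,j).
\]
Together with (1), this is \eqref{sep} with $\gamma=\varepsilon/4$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}: $(iv)\Rightarrow(v)$}
Fix $\varepsilon>0$, and let $\beta\le\varepsilon/4$ correspond to $\varepsilon^2/64$ in $(iv)$. Call a pair $(x,y)$ \emph{long} if $\|x-y\|\ge\varepsilon$. Let $F\subseteq B$ be finite, let $w$ be a symmetric probability on $F\times F$, and let $\theta$ be the mass of the long pairs. We claim that
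\begin{equation}\label{linear}
\sum_{x}\Big\|\sum_yw(x,y)(y-x)\Big\|\ge\beta\theta .
\end{equation}
Suppose not; then $\theta>0$. Since $\theta$ may be small, we change time to make long jumps frequent. Put
\[
b(x)=\sum_{y:\,(x,y)\text{ long}}w(x,y),\qquad\pi(x)=\frac{b(x)}{2\theta}+\frac1{2|F|}.
\]
Let $(Z_t)$ be the stationary continuous-time chain on $F$ with rates $w(x,y)/(2\theta\pi(x))$ and law $\pi$. It is reversible, and the norm of its drift has mean at most $\beta/2$. Hence $p_t(x):=\E[Z_t\,|\,Z_0=x]$ satisfies
\begin{equation}\label{drift}
\sum_x\pi(x)\|p_t(x)-x\|\le\beta/2\qquad\forall t\in[0,1].
\end{equation}
From every state, long jumps occur at rate at most one. Their number $N$ during $[0,1]$ is thus dominated by a Poisson variable of mean one, and $\E N^2\le2$.
\smallbreak\noindent
With $\Lambda_{xy}$ as before, sum $\Lambda_{xy}(Z_1-Z_0)$ over the long jumps $x\to y$ made during $[0,1]$. The jump $x\to y$ has stationary intensity $w(x,y)/(2\theta)$. By the Markov property and reversibility,
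\[
\E\big[N\|Z_1-Z_0\|\big]\ge\int_0^1\sum_{(x,y)\text{ long}}\frac{w(x,y)}{2\theta}\,\Lambda_{xy}\big(p_{1-t}(y)-p_t(x)\big)\,dt\ge\frac\varepsilon2-\beta\ge\frac\varepsilon4 .
\]
The second inequality uses \eqref{drift} and $b/(2\theta)\le\pi$. By the Cauchy--Schwarz inequality, the left side is at most $2(\E\|Z_1-Z_0\|)^{1/2}$. Thus $\E\|Z_1-Z_0\|\ge\varepsilon^2/64$, which contradicts \eqref{drift} and $(iv)$. This proves \eqref{linear}.
\smallbreak\noindent
The maximum of $\sum_{x,y}w(x,y)\langle\zeta_x-\zeta_y,x-y\rangle$ over the weak$^*$ compact convex set $(B^*)^F$ is twice the left side of \eqref{linear}. The minimax theorem therefore gives $\zeta\in(B^*)^F$ with
\[
\langle\zeta_x-\zeta_y,x-y\rangle\ge2\beta\,\mathbf 1_{\{\|x-y\|\ge\varepsilon\}}\qquad\forall x,y\in F .
\]
By compactness of $(B^*)^B$, some $T_\varepsilon:B\to B^*$ satisfies these inequalities on all of $B$. Take $T=\sum_{n\ge1}2^{-n}T_{1/n}$. \hfill$\square$

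\subsection{Proof of Theorem \ref{main}: $(v)\Rightarrow(i)$}
\emph{Step 1: compact sets.}
Let $K\subseteq B$ be nonempty, compact and convex. We solve the variational inequality for $T$ in Minty's weak form. If $\lambda$ is a finitely supported probability on $K$ with barycenter $\bar x$, then
\[
\sum_y\lambda_y\langle Ty,y-\bar x\rangle=\frac12\sum_{y,y'}\lambda_y\lambda_{y'}\langle Ty-Ty',y-y'\rangle\ge0 .
\]
By the minimax theorem and compactness, there is $x=s_0(K)\in K$ with $\langle Ty,y-x\rangle\ge0$ for all $y\in K$.
\smallbreak\noindent
Let $x'=s_0(K')$ and $d_H(K,K')\le\delta$. Choose $\tilde x\in K$ within $\delta$ of $x'$, and $\tilde x'\in K'$ within $\delta$ of $x$. Testing at $y=(3x+\tilde x)/4$ and $y'=(3x'+\tilde x')/4$ gives $\langle Ty-Ty',x-x'\rangle\le2\delta$. Also $\|y-y'-\frac12(x-x')\|\le\delta/2$. Hence
\[
\langle Ty-Ty',y-y'\rangle\le2\delta\qquad\text{and}\qquad\|x-x'\|\le2\|y-y'\|+\delta .
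\]
By $(v)$, the map $s_0$ is uniformly continuous.
\smallbreak\noindent
\emph{Step 2: approximate selection from closed sets.}
Let $D_1\subseteq D_2\subseteq\cdots$ be polytopes in $B$ with dense union. Fix $\rho>0$ and a nonempty closed convex $K\subseteq B$. For $\theta\in[0,\rho/4]$, let $n(\theta)$ be the least $n$ with $\dist(D_n,K)\le\rho/2-\theta$, and put
\[
A_\theta(K):=\{x\in D_{n(\theta)}:\ \dist(x,K)\le\rho/2+\theta\}.
\]
These sets are nonempty, compact, convex and increasing in $\theta$. Let $K^\rho\subseteq A_{\rho/4}(K)$ be the compact convex set whose support function is the mean of theirs over $\theta\in[0,\rho/4]$.
\smallbreak\noindent
If $d_H(K,K')\le\delta$, then $A_\theta(K)\subseteq A_{\theta+\delta}(K')$ whenever $\theta+\delta\le\rho/4$. Comparing support functions gives $d_H(K^\rho,K'^\rho)\le8\delta/\rho$. So $s_\rho(K):=s_0(K^\rho)$ is uniformly continuous in $K$, and $\dist(s_\rho(K),K)\le\rho$. After rescaling, we have maps $s_\rho$ with these two properties on the nonempty closed convex subsets of $2B$.
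\smallbreak\noindent
\emph{Step 3: iteration.}
We follow the scheme of Borwein and Preiss \cite{BP}, making each choice with $s_\rho$. Let $\eta\in(0,1]$ and $\Phi\in\mathcal F$. Put $\Phi_0=\Phi+(1+\eta)\|\cdot\|$ and, for $j\ge1$, put $\varepsilon_j=\eta4^{-j}$ and
\[
K_j=\{\Phi_{j-1}\le\inf\Phi_{j-1}+\varepsilon_j\},\qquad x_j=s_{2^{-j}}(K_j),\qquad\Phi_j=\Phi_{j-1}+\eta2^{-j}\|\cdot-x_j\| .
\]
Since $\Phi_{j-1}-\Phi_0$ is $\eta$-Lipschitz, every $y\in K_j$ satisfies $\Phi(y)+\|y\|\le\Phi(0)+\varepsilon_j$. Thus $K_j\subseteq2B$, as required. Moreover $\inf\Phi_j\le\inf\Phi_{j-1}+2\varepsilon_j$, so $\|y-x_j\|\le3\cdot2^{-j}$ for all $y\in K_{j+1}$. Hence $\|x_{j+1}-x_j\|\le4\cdot2^{-j}$, and $x_j$ converges to a point $\hat u$, uniformly in $\Phi$.
\smallbreak\noindent
Let $\Phi_\infty=\sup_j\Phi_j$ and choose $y_j\in K_{j+1}$. Then $y_j\to\hat u$, and $\Phi_i(y_j)\le\inf\Phi_\infty+\varepsilon_{j+1}$ for $i\le j$. By lower semicontinuity, $\hat u$ minimizes $\Phi_\infty$. Comparison with $0$ gives $\Phi(\hat u)+\|\hat u\|\le\Phi(0)$, which implies $(a)$ and $(b)$. Since $\Phi_\infty-\Phi$ is $(1+2\eta)$-Lipschitz, $(c)$ holds with $\kappa=1+2\eta$.
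\smallbreak\noindent
It remains to show that each $x_j$ is uniformly continuous in $\Phi$. Let primes denote the objects built from a second functional, and suppose that $d_H(\Phi_{j-1},\Phi'_{j-1})<\delta\le\varepsilon_j/4$. Each $y\in K_j$ lies within $\delta$ of a point $y'$ with
\[
\Phi'_{j-1}(y')\le\inf\Phi'_{j-1}+\varepsilon_j+2\delta .
\]
Moving $y'$ a fraction $4\delta/\varepsilon_j$ of the way to an $\varepsilon_j/2$-minimizer of $\Phi'_{j-1}$ brings it into $K_j'$. Thus $d_H(K_j,K'_j)\le\delta+20\delta/\varepsilon_j$. Also
\[
d_H(\Phi_0,\Phi_0')\le3d_H(\Phi,\Phi'),\qquad d_H(\Phi_j,\Phi_j')\le2d_H(\Phi_{j-1},\Phi'_{j-1})+\|x_j-x_j'\| .
\]
By induction, $K_j$, $x_j$ and $\Phi_j$ are uniformly continuous in $\Phi$. So is the uniform limit $\hat u$. \hfill$\square$

\subsection{Proof of Theorem \ref{barrier}}
By \eqref{sel}, it suffices to treat a selector $s$. We use a theorem of Brunel and Sucheston \cite{BS}, in the form of \cite[Lemma 2.2 and Theorem 2.3]{OR}. Every nonreflexive space, and hence every space that is not superreflexive, finitely represents a space with a basis $(e_i)$ such that:
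\begin{itemize}
\item $\|\sum a_ie_{n_i}\|=\|\sum a_ie_i\|$ whenever $n_1<n_2<\cdots$;
\item merging two consecutive coefficients into their sum does not increase the norm.
\end{itemize}
For an integer $n$ to be chosen later, order $\{1,\dots,n\}\times(\R\cup\{+\infty\})$ lexicographically. Let $V$ be the space of finitely supported real functions on this set, with unit vectors $e_{(j,t)}$. We norm $V$ by reading the values in increasing order as coefficients of $(e_i)$.
\smallbreak\noindent
\emph{Step 1: an invariant selector.}
Choose linear maps $I_N:\operatorname{span}\{e_1,\dots,e_N\}\to X$ with $\frac12\|y\|\le\|I_Ny\|\le\|y\|$. Let $K$ be a polytope in the unit ball of $V$, supported on points $p_1<\dots<p_k$. For $n_1<\dots<n_k\le N$, put $Iy=I_N\sum_iy(p_i)e_{n_i}$. Define
\[
\tilde s(K):=\lim_{n_1}\cdots\lim_{n_k}\lim_N\ I^{-1}s(IK)\in K,
\]
with all limits along one free ultrafilter. Adding points to the support only adds dummy variables. Hence $\tilde s$ is well defined, has modulus at most $2\omega_s$, and commutes with increasing bijections of the ordered set.
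\smallbreak\noindent
\emph{Step 2: a norm estimate.}
Put $f_j=e_{2j-1}-e_{2j}$ and $\nu=\|f_1+\dots+f_n\|$. Suppose that $y\in V$ satisfies $\sum_ty(j,t)=0$ for each $j$. Given $t_1,\dots,t_n\in\R$, let $c_j=\sum_{t\le t_j}y(j,t)$. Then
\begin{equation}\label{block}
\frac\nu n\sum_j|c_j|\le4\|y\| .
\end{equation}
Indeed, merging gives $\|\sum_{j\in A}c_jf_j\|\le\|y\|$ for every $A\subseteq\{1,\dots,n\}$. The sum of the $2n$ translates $\sum_{j\in A}c_jf_{j+l}$, $0\le l<2n$, has coefficient $\sum_Ac_j$ on each of $f_{n+1},\dots,f_{2n}$. Removing its other terms by merging yields $\nu|\sum_Ac_j|\le2n\|y\|$. Apply this to the positive and to the negative $c_j$.
\smallbreak\noindent
\emph{Step 3: random homeomorphisms on a tree.}
The mean-zero property below comes from the study of symmetric random walks on homeomorphisms of the line; compare \cite{DKNP}. Fix an integer $\ell\ge4$ and put $m=(16\ell)^{1/3}\ge4$. Let $g$ be the increasing homeomorphism of $\R$ that is the identity outside $(-2,2)$, has $g(0)=1$, and is affine on $[-2,0]$ and on $[0,2]$. Put $g_a(t)=a+g(t-a)$.
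\smallbreak\noindent
Let $a\in[-m,m]$ and $\sigma\in\{\pm1\}$ be independent and uniform. The displacement $g_a^\sigma(t)-t$ has second moment at most $2/m$. It has mean zero if $|t|\le m-2$, because $\int(g-\mathrm{id})+\int(g^{-1}-\mathrm{id})=0$. Stop the resulting walk when it leaves $[2-m,m-2]$. Chebyshev's inequality shows that the image $U$ of $0$ under at most $\ell$ independent such maps satisfies
\begin{equation}\label{bulk}
\mathbb P(|U|>m-2)\le\frac{2\ell}{m(m-2)^2}\le\frac12 .
\end{equation}
Give the edges of the infinite $D$-regular tree independent labels of this kind, with $a_{vv'}=a_{v'v}$ and $\sigma_{vv'}=-\sigma_{v'v}$. Put
\[
g_{vv'}=g_{a_{vv'}}^{\sigma_{vv'}},\qquad t_{vv'}=a_{vv'}+\tfrac12(1+\sigma_{vv'}),\qquad\text{so that}\qquad g_{vv'}(t_{v'v})=t_{vv'} .
\]
If $v=v_0,\dots,v_l=w$ is the path from $v$ to $w$, let $U_{vw}=g_{v_0v_1}\circ\dots\circ g_{v_{l-1}v_l}(0)$. For adjacent $v,v'$ and every $w$, we have $U_{vw}=g_{vv'}(U_{v'w})$. Define
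\[
\varphi_{vv'}(w):=\sigma_{vv'}\mathbf 1_{\{U_{vw}\le t_{vv'}\}} .
\]
Let $d(v,w)\le\ell$. For all neighbors $v'$ of $v$ but at most one, $U_{vw}$ is independent of the label of $vv'$. For those, \eqref{bulk} gives
\[
\E\varphi_{vv'}(w)=\tfrac12\,\mathbb P(U_{vw}-1\le a_{vv'}<U_{vw})\ge\frac1{8m}.
\]
Fix $D$ so large that $D^{-1}\sum_{v'}\E\varphi_{vv'}(w)\ge1/(9m)$ for all such $w$. Take $n$ independent copies of the labels, indicated by a superscript $j$. By the law of large numbers, we may fix $n$ so that
\begin{equation}\label{lln}
\E\min_{d(v,w)\le\ell}\ \frac1{Dn}\sum_{v'}\sum_{j=1}^n\varphi^j_{vv'}(w)\ge\frac1{10m}.
\end{equation}
\smallbreak\noindent
\emph{Step 4: conclusion.}
For each vertex $v$, define unit vectors and linear functionals on $V$ by
\[
z^v_w=\frac1\nu\sum_{j=1}^n\big(e_{(j,U^j_{vw})}-e_{(j,+\infty)}\big),\qquad
\Lambda_{vv'}(y)=\frac\nu n\sum_{j=1}^n\sigma^j_{vv'}\sum_{t\le t^j_{vv'}}y(j,t).
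\]
Thus $\Lambda_{vv'}(z^v_w)=n^{-1}\sum_j\varphi^j_{vv'}(w)$. Let $K^v_u$ be the polytope \eqref{Kv} centered at the vertex $u$ and built from $(z^v_w)_w$. Put $Y_{vv'}=\Lambda_{vv'}(\tilde s(K^v_v))$. This variable depends only on finitely many signs and order relations, so it is measurable. Automorphisms of the tree preserve the law of the labels, so all the $Y_{vv'}$ have the same law. Averaging over $v'$ and using \eqref{lln}, we get $\E Y_{vv'}\ge1/(10m)$.
\smallbreak\noindent
The increasing bijection $(j,t)\mapsto(j,g^j_{vv'}(t))$ carries $z^{v'}_w$ to $z^v_w$ and $\Lambda_{v'v}$ to $-\Lambda_{vv'}$. By Step 1, $Y_{v'v}=-\Lambda_{vv'}(\tilde s(K^v_{v'}))$. Now \eqref{block} and \eqref{slow} give
\[
\frac1{5m}\le\E(Y_{vv'}+Y_{v'v})=\E\Lambda_{vv'}\big(\tilde s(K^v_v)-\tilde s(K^v_{v'})\big)\le8\,\omega_s(2/\ell).
\]
For $t\le1/2$, take $\ell=\lceil2/t\rceil\le3/t$. Then $\omega_s(t)\ge t^{1/3}/(40\cdot48^{1/3})\ge t^{1/3}/150$. \hfill$\square$

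\section{The theorem in a nonreflexive space}\label{nonrefl}

\subsection{Preliminaries and notation}
The space below is a version of the real interpolation space $v_3$ of Pisier and Xu \cite{PX}. We verify directly everything we need about it.

\subsubsection{The space}
For a real sequence $y$, put $\Var(y)=\sum_i|y(i+1)-y(i)|$. Let $\mathcal U$ be the convex set of pairs $\alpha=(x,\mu)$ of arrays $x_k(i)$, $\mu_k(i)$, indexed by $k\in\mathbb Z$ and $i\in\mathbb N$, such that
\[
x_k\in c_0,\qquad|x_k(i)|\le2^k,\qquad|x_k(i+1)-x_k(i)|\le\mu_k(i),\qquad m(\alpha):=\sum_{k,i}4^k\mu_k(i)<\infty .
\]
We have
\begin{equation}\label{dom}
\|x_k\|_\infty\le\min\{2^k,4^{-k}m(\alpha)\},
\end{equation}
so $A\alpha:=\sum_kx_k$ converges absolutely in $c_0$. Define
\[
X=A(\mathcal U),\qquad\rho(y)=\inf\{m(\alpha):A\alpha=y\},\qquad\|y\|=\inf\{t>0:\rho(y/t)\le1\}.
\]
The function $\rho$ is convex and even, and shifting $k$ shows that $\rho(2y)=8\rho(y)$. Thus $X$ is a vector space and
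\begin{equation}\label{mod}
\tfrac18\|y\|^3\le\rho(y)\le8\|y\|^3 .
\end{equation}
By \eqref{dom}, $\|y\|_\infty\le3\|y\|$. The space is complete. Indeed, if $\|y_n\|<2^{-n}$, choose $\alpha_n$ with $A\alpha_n=2^ny_n$ and $m(\alpha_n)\le2$. The convex combination $\sum_{n>N}2^{N-n}\alpha_n\in\mathcal U$ shows that $\rho(2^N\sum_{n>N}y_n)\le2$, so $\sum y_n$ converges in $X$. The space is not reflexive, because the vectors $\mathbf 1_{\{1,\dots,n\}}$ lie in $B$ and their pointwise limit is not in $c_0$.

\subsubsection{Finitely supported approximation}\label{trunc}
Let $\alpha=(x,\mu)\in\mathcal U$. Put $x^N_k=\operatorname{sign}(x_k)(|x_k|-1/N)_+$ for $|k|\le N$, and $x_k^N=0$ otherwise. Let $\mu^N$ be the restriction of $\mu$ to a finite set that contains $\{|k|\le N,\ i\le N\}$ and all indices where $x^N$ has a nonzero increment. Then $\alpha^N=(x^N,\mu^N)\in\mathcal U$ is finitely supported. The increments of $x-x^N$ are dominated by $\mu$ and tend to zero, so $\rho(A\alpha-A\alpha^N)\to0$. In particular, $X$ is separable.

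\subsubsection{A quadratic form}
For arrays $x$ and $\mu\ge0$, put
\[
Q(x,\mu):=\frac12\sum_{k,i}\big(x_k(i)^2+x_k(i+1)^2\big)\mu_k(i).
\]
We will use the elementary inequality
\begin{equation}\label{cube}
\tfrac13|a^3-b^3|\le\tfrac12(a^2+b^2)|a-b|\qquad\forall a,b\in\R.
\end{equation}

\begin{lemma}\label{key}
Let $\alpha=(x,\mu)$ and $\alpha'=(x',\mu')$ belong to $\mathcal U$. For every $M\in\mathbb N$,
\[
\|A\alpha-A\alpha'\|\le2M^{2/3}Q(x-x',\mu+\mu')^{1/3}+6\cdot4^{-M/3}\big(m(\alpha)+m(\alpha')\big)^{1/3}.
\]
\end{lemma}
\begin{proof}
For $j\in\mathbb Z$, let $\theta_j(t)=\operatorname{sign}(t)\min\{(|t|-2^j)_+,2^j\}$. Then $|\theta_j|\le2^j$ and $\sum_j\theta_j(t)=t$. Since $\sum_j4^j\theta_j'(t)\le t^2$ almost everywhere,
\[
\sum_j4^j|\theta_j(a)-\theta_j(b)|\le\tfrac13|a^3-b^3| .
\]
Put $h_k=x_k-x_k'$. As $|h_k|\le2^{k+1}$, we have $\theta_j\circ h_k=0$ for $j>k$. Hence $A\alpha-A\alpha'=\sum_{l\ge0}y_l$, where
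\[
y_l:=\sum_k\theta_{k-l}\circ h_k,\qquad\rho(y_l)\le r_l:=\sum_k4^{k-l}\Var(\theta_{k-l}\circ h_k).
\]
The increments of $h_k$ are bounded by $\mu_k+\mu'_k$. So \eqref{cube} gives $\sum_lr_l\le Q(x-x',\mu+\mu')$. Each $\theta_j$ is $1$-Lipschitz, so also $r_l\le4^{-l}(m(\alpha)+m(\alpha'))$. Now sum the bounds $\|y_l\|\le2r_l^{1/3}$. Use H\"older's inequality and the first estimate for $l<M$, and the second estimate for $l\ge M$.
\end{proof}

\subsection{A monotone operator and its resolvent}
The function $Q$ is convex in $x$ and linear in $\mu$. We use the monotone operator that Rockafellar \cite{Ro} associates with such a saddle function, and add a linear cost. For $\alpha,\alpha'\in\mathcal U$, put
\[
G(\alpha,\alpha'):=Q(x',\mu)-Q(x,\mu')-Q(x'-x,\mu)+2m(\alpha')-2m(\alpha).
\]
This function is affine in $\alpha'$ and vanishes for $\alpha'=\alpha$. From the definition and the bounds $|x_k|,|x_k'|\le2^k$,
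\begin{equation}\label{G}
G(\alpha,\alpha')+G(\alpha',\alpha)=-Q(x-x',\mu+\mu'),\qquad-5m(\alpha)\le G(\alpha,\alpha')\le2m(\alpha')-m(\alpha).
\end{equation}
Let $S_0(y)$ be the set of $\zeta\in X^*$ for which some $\alpha\in\mathcal U$, called a \emph{witness}, satisfies
\[
A\alpha=y\qquad\text{and}\qquad G(\alpha,\alpha')\ge\langle\zeta,A\alpha'-y\rangle\quad\forall\alpha'\in\mathcal U .
\]
If $\zeta\in S_0(y)$ and $\zeta'\in S_0(y')$ have witnesses $\alpha$ and $\alpha'$, then \eqref{G} gives
\begin{align}
\langle\zeta-\zeta',y-y'\rangle&\ge Q(x-x',\mu+\mu'),\label{mono}\\
\langle\zeta,v-y\rangle&\le2\rho(v)-m(\alpha)\qquad\forall v\in X.\label{growth}
\end{align}
In \eqref{growth}, take in turn $v=y$, $v=0$ and $v=y+z$ with $\|z\|=\|y\|$; if $y=0$, let $v\to0$ instead. With \eqref{mod}, we obtain
\begin{equation}\label{bounds}
m(\alpha)\le16\|y\|^3,\qquad\langle\zeta,y\rangle\ge0,\qquad\|\zeta\|\le128\|y\|^2 .
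\end{equation}

\begin{proposition}\label{solve}
For every proper convex lower semicontinuous $\Psi$ on $X$, there is $y\in X$ with $0\in S_0(y)+\partial\Psi(y)$.
\end{proposition}
\begin{proof}
In Steps 1--3 we assume that $\Psi$ is Lipschitz. Put $H(\alpha,\alpha')=G(\alpha,\alpha')+\Psi(A\alpha')-\Psi(A\alpha)$.
\smallbreak\noindent
\emph{Step 1: finite-dimensional problems.}
Let $\mathcal U_n$ be the compact convex set of $\alpha\in\mathcal U$ supported in $\{|k|\le n,\ i\le n\}$ with $m(\alpha)\le n$. On $\mathcal U_n\times\mathcal U_n$, the function $H$ is continuous, convex in its second variable and zero on the diagonal. By Ky Fan's inequality \cite{Fan}, there is $\alpha_n=(x^n,\mu^n)\in\mathcal U_n$ with $H(\alpha_n,\cdot)\ge0$ on $\mathcal U_n$. Testing at $0$ gives
\[
m(\alpha_n)\le\Psi(0)-\Psi(A\alpha_n)\le2\operatorname{Lip}(\Psi)\,m(\alpha_n)^{1/3},
\]
so $m(\alpha_n)$ is bounded. Along a subsequence, $x^n\to x$ and $\mu^n\to\mu$ pointwise, and $c_n:=2m(\alpha_n)+\Psi(A\alpha_n)$ tends to a limit $c$. By Fatou's lemma, $\sum4^k\mu_k(i)<\infty$.
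\smallbreak\noindent
\emph{Step 2: norm convergence.} This step replaces weak compactness. For $n<n'$, the inequality $H(\alpha_{n'},\alpha_n)\ge0$ reads
\[
Q(x^n-x^{n'},\mu^{n'})+Q(x^{n'},\mu^n)\le Q(x^n,\mu^{n'})+c_n-c_{n'} .
\]
Put $\delta_n=\limsup_{n'}Q(x^n-x^{n'},\mu^{n'})$. Since $\alpha_n$ is finitely supported, letting $n'\to\infty$ gives
\[
\delta_n+Q(x,\mu^n)\le Q(x^n,\mu)+c_n-c .
\]
The right side tends to $Q(x,\mu)$ by dominated convergence, while $\liminf_nQ(x,\mu^n)\ge Q(x,\mu)$ by Fatou's lemma. Therefore
\begin{equation}\label{tight}
\delta_n\to0\qquad\text{and}\qquad Q(x,\mu^n)\to Q(x,\mu).
\end{equation}
For fixed $n$, the difference $Q(x^n-x,\mu^{n'})-Q(x,\mu^{n'})$ is a sum over a fixed finite set. So $Q(x^n-x,\mu^{n'})\to Q(x^n-x,\mu)$ as $n'\to\infty$. The triangle inequality for the seminorm $Q(\cdot,\mu^{n'})^{1/2}$ yields
\[
\limsup_{n'}Q(x^{n'}-x,\mu^{n'})^{1/2}\le\delta_n^{1/2}+Q(x^n-x,\mu)^{1/2}.
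\]
The right side tends to zero as $n\to\infty$. Hence
\begin{equation}\label{diag}
Q(x^n-x,\mu^n)\to0 .
\end{equation}
It follows that
\[
\limsup_{n'}Q(x^n-x^{n'},\mu^n+\mu^{n'})\le Q(x^n-x,\mu^n)+\delta_n\to0 .
\]
By Lemma~\ref{key}, the sequence $(A\alpha_n)$ is Cauchy in $X$.
\smallbreak\noindent
\emph{Step 3: passage to the limit.}
By \eqref{tight} and \eqref{diag}, $Q(x^n,\mu^n)\to Q(x,\mu)$. The summands are nonnegative and converge pointwise, so they converge in $\ell^1$ by Scheff\'e's lemma. By \eqref{cube} and telescoping,
\[
\frac13|x^n_k(i)|^3\le\frac12\sum_{j\ge i}\big(x^n_k(j)^2+x_k^n(j+1)^2\big)\mu_k^n(j).
\]
This inequality passes to the limit and shows that $x_k\in c_0$. Thus $\alpha=(x,\mu)\in\mathcal U$. By \eqref{dom}, $A\alpha_n$ tends to $y:=A\alpha$ pointwise, and hence in $X$. Fatou's lemma gives $H(\alpha,\alpha')\ge\limsup_nH(\alpha_n,\alpha')\ge0$ for finitely supported $\alpha'$. By \S\ref{trunc} and dominated convergence, $H(\alpha,\cdot)\ge0$ on $\mathcal U$.
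\smallbreak\noindent
Let $g(v)=\inf\{G(\alpha,\alpha'):A\alpha'=v\}$. This function is convex, and $-5m(\alpha)\le g\le2\rho$ by \eqref{G}, so it is continuous. We have $g+\Psi\ge\Psi(y)$ and $g(y)\le0$. Thus $g(y)=0$, and $y$ minimizes $g+\Psi$. The sum rule gives $\zeta\in\partial g(y)$ with $-\zeta\in\partial\Psi(y)$. Then $\zeta\in S_0(y)$, with witness $\alpha$.
\smallbreak\noindent
\emph{Step 4: general functionals.}
Choose $a>0$ with $\Psi\ge-a-a\|\cdot\|$, and $v_0$ with $\Psi(v_0)<\infty$. For $n\ge a$, the functional $\Psi_n=\inf_v\{\Psi(v)+n\|\cdot-v\|\}$ is convex and Lipschitz, with $-a-a\|\cdot\|\le\Psi_n\le\Psi$. Take $y_n$ and $\zeta_n\in S_0(y_n)$ with $-\zeta_n\in\partial\Psi_n(y_n)$. By \eqref{growth},
\[
\Psi(v_0)\ge\Psi_n(y_n)-\langle\zeta_n,v_0-y_n\rangle\ge-a-a\|y_n\|-2\rho(v_0)+\rho(y_n).
\]
So $(y_n)$ and $(\zeta_n)$ are bounded, and we may fix $n>\|\zeta_n\|$. For every $v$,
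\[
\Psi(v)+n\|v-y_n\|\ge\Psi_n(y_n)+(n-\|\zeta_n\|)\|v-y_n\| .
\]
Minimizing sequences in the definition of $\Psi_n(y_n)$ therefore converge to $y_n$. By lower semicontinuity, $\Psi(y_n)=\Psi_n(y_n)$. Since $\Psi\ge\Psi_n$, it follows that $-\zeta_n\in\partial\Psi(y_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{example}}
Put $S=S_0/128$. It is monotone and has the stated bound, by \eqref{mono} and \eqref{bounds}. Apply Proposition~\ref{solve} to $128\eta^{-1}(\Phi+\frac12\|\cdot\|^2)$. With the sum rule, this gives a solution $\hat u$ of \eqref{res}.
\smallbreak\noindent
For any solution, let $\xi\in J(\hat u)+\eta S(\hat u)$ satisfy $-\xi\in\partial\Phi(\hat u)$. By \eqref{bounds},
\[
\|\hat u\|^2\le\langle\xi,\hat u\rangle\le\Phi(0)-\Phi(\hat u)\le1 .
\]
This gives $(a)$ and $(b)$. It also gives $\|\xi\|\le1+\eta$, and hence $(c)$.
\smallbreak\noindent
Let $\hat u'$ and $\xi'$ correspond to $\Phi'\in\mathcal F$, with $d_H(\Phi,\Phi')\le t$. For $\delta>t$ there is $v$ with $\|v-\hat u'\|\le\delta$ and $\Phi(v)\le\Phi'(\hat u')+\delta$. The subgradient inequality at $\hat u$ gives
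\[
\Phi(\hat u)+\langle\xi,\hat u-\hat u'\rangle\le\Phi'(\hat u')+(2+\eta)\delta .
\]
Adding the symmetric inequality and letting $\delta\to t$,
\begin{equation}\label{stab}
\langle\xi-\xi',\hat u-\hat u'\rangle\le(4+2\eta)\,t .
\end{equation}
Since $J$ is monotone, \eqref{mono} shows that the two witnesses satisfy $Q(x-x',\mu+\mu')\le768\,t/\eta$. By \eqref{bounds}, $m(\alpha)+m(\alpha')\le32$. Lemma~\ref{key} now gives
\[
\|\hat u-\hat u'\|\le20\big(M^{2/3}(t/\eta)^{1/3}+4^{-M/3}\big)\qquad\forall M\in\mathbb N .
\]
Taking $\Phi'=\Phi$ and $t=0$, and letting $M\to\infty$, proves uniqueness. For $0<t\le1/2$, the choice $M=\lceil\log_4(1/t)\rceil$ gives the stated modulus. \hfill$\square$

\end{document}
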